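# Combining Easy Voting Rules Can Make Manipulation Hard for a Single Voter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narodytska, Walsh and Xia combine two voting rules by holding a run-off between their winners. They showed that common rules which are easy to manipulate can become NP-hard to manipulate when combined, if the votes are weighted and the manipulators form a coalition. We show that neither weights nor a coalition is needed when the number of candidates is unbounded. We consider one unweighted manipulator, with ties broken by a priority order that favours the manipulator's candidate. We classify all 28 pairs of rules from plurality, veto, $k$-approval ($k$ fixed), Borda, simplified Bucklin, maximin, Copeland and cup (whose agenda is any given binary tree). Six pairs are NP-complete and the others are polynomial. We also give algorithms and nearly matching hardness conditions for general scoring rules. Finally, when two cups with different agendas are combined, the least number of manipulators is NP-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the number of other voters.

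## 1 INTRODUCTION

The English football season traditionally opens with a match between the winner of the league and the winner of the cup. Anyone who wished to fix this trophy would have two tasks. Their team must win one competition, and a team that it can beat must win the other. We show that two such tasks can be hard to carry out together, even when either is easy alone.

Narodytska, Walsh and Xia [11] introduced this format for elections. The rule $X+Y$ holds a majority run-off between the winners of $X$ and $Y$. Their main complexity result is that $X+Y$ can be NP-hard to manipulate when $X$ and $Y$ are not. For common rules, they obtain this with three candidates by reductions from Partition, which need a large coalition and very large weights. With unweighted votes, their hardness results are either inherited from a base rule that is already hard, or concern rules designed to encode satisfiability.

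We prove that common rules show the same increase in complexity with a *single unweighted* manipulator. The number of candidates must now be unbounded, since otherwise the manipulator can try every vote. As in [11], ties favour the manipulator's candidate, Bucklin is the simplified rule, and the agenda of a cup may be any binary tree. Manipulation is NP-complete for

- Copeland combined with Borda, Bucklin, maximin or cup;
- cup combined with Borda or maximin.

It is polynomial for the other 22 pairs drawn from these five rules, plurality, veto and $k$-approval with $k$ fixed. Of the 28 pairs, the six pairs of scoring rules were settled in [11]. Our main result, Theorem 1, also covers general scoring rules. In Section 5 we show that combining two cups with different agendas turns an optimisation problem that can be solved exactly into one that is essentially inapproximable.

### 1.1 RELATED WORK

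A single voter can manipulate each of our base rules in polynomial time [1, 4, 15]. Sequential ways of combining rules can make this NP-hard. Conitzer and Sandholm [3] add a knockout round, and Elkind and Lipmaa [6] run several rounds of one rule before another. Narodytska and Walsh [10] pass all tied winners of one rule to a second rule. In that model, Fitzsimmons, Hemaspaandra and Hemaspaandra [7] prove hardness for one manipulator when both stages use $\lceil m/2\rceil$-approval. In these sequential rules, exponentially many sets of candidates might reach the second stage. Only two candidates reach the run-off of $X+Y$, so hardness must have another source.

Elkind and Erdélyi [5] ask for a vote that elects the *same* candidate under several rules. They show that this is polynomial for one manipulator for a large class of easy rules. Our reductions exploit the need to elect *different* candidates. Obraztsova and Elkind [12] show that Copeland and maximin become hard to manipulate when the vote must stay close to a given ranking. Proposition 5 is similar in spirit, with the second rule supplying the restriction.

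Our algorithms build on the greedy method of Bartholdi, Tovey and Trick [1], the dynamic program for cups of Conitzer, Sandholm and Lang [4], and the enumeration of finalists and their positions in [11]. Our profiles adapt McGarvey's construction [9]. Knockout trees have been used to encode Boolean formulas before, for example in [2].

## 2 VOTING RULES

A profile $P$ is a list of $n$ linear orders over $m$ candidates. Position 1 is the top. Let $N_P(x,y)$ count the votes ranking $x$ above $y$. The *margin* of $x$ over $y$ is $N_P(x,y)-N_P(y,x)$.

All ties are broken by a priority order $\rhd$. We say that $x$ *defeats* $y$ if its margin over $y$ is positive, or is zero and $x\rhd y$. Under a rule based on scores, $x$ *outranks* $y$ if it has a better score, or the same score and $x\rhd y$.

- **Scoring rules.** For each $m\ge2$ there is a rational vector $w_1\ge\dots\ge w_m$ with $w_1>w_m$, computable in time polynomial in $m$. Position $j$ earns $w_j$ points, and the highest total wins. Borda has $w_j=m-j$. The $k$-approval rule gives one point to each of the first $\min(k,m-1)$ positions. Plurality and veto are the cases $k=1$ and $k=m-1$.
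- **Cup.** The agenda is a binary tree with one leaf per candidate. At each internal node, the candidate who defeats the other advances.
- **Copeland.** The score of $x$ is the number of candidates over whom it has a positive margin. The highest score wins.
- **Maximin.** The score of $x$ is $\min_{y\ne x}N_P(x,y)$, and the highest score wins. Comparing least margins gives the same winner.
- **Bucklin (simplified).** The score of $x$ is the least $j$ such that a strict majority ranks $x$ in the first $j$ positions. The lowest score wins.

Two parameters of a scoring rule will matter. A *run* is a maximal interval of positions with equal weight, and $\rho(m)$ is the number of runs. The *depth* is
$$\delta(m)=\max\{\min(j,m-j): w_j>w_{j+1}\}.$$
Thus positions $\delta+1,\dots,m-\delta$ all have the same weight. Both parameters are bounded for plurality, veto and $k$-approval with $k$ fixed. Borda has $\rho=m$ and $\delta=\lfloor m/2\rfloor$.

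**Definition 1.** An instance of *single-voter manipulation* consists of an unweighted profile $P$, a candidate $c$, a priority order with $c$ first, and an agenda for each cup in use. The question is whether one further vote can make $c$ the winner.

Renaming the candidates turns any priority order into the lexicographic one, so our hardness results also hold for that order. All the single-voter problems below are clearly in NP.

## 3 VOTING RULE COMBINATOR

The combinator of [11] is defined recursively on the set of winners. With two candidates, every rule above is majority voting, so the definition simplifies. If $X$ and $Y$ elect the same candidate, then $X+Y$ elects that candidate. Otherwise it elects whichever of the two winners defeats the other.

## 4 STRATEGIC VOTING

We first give the algorithms and then the reductions. Throughout this section there is one manipulator, and "the vote" means the vote added to $P$.

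### A FIRST OBSERVATION

A *target* $(t,i,u,j)$ asks that $t$ be placed in position $i$ and win under $X$, and that $u$ be placed in position $j$ and win under $Y$. Here $t=u$ iff $i=j$. A target determines the result of the run-off. It therefore suffices to test the polynomially many targets that elect $c$.

For scoring rules and Bucklin, a target imposes simple constraints.

**Proposition 1.** *Let $X$ be a scoring rule or Bucklin. Given $P$, $t$ and $i$, we can compute in polynomial time bounds $r(x)\in\{1,\dots,m+1\}$ such that a vote with $t$ in position $i$ makes $X$ elect $t$ iff every $x$ is in position $r(x)$ or later. For a scoring rule, each bound $r(x)\le m$ begins a run. For Bucklin, these bounds take at most three values.*

**Proof.** The final score of a candidate depends only on $P$ and its own position in the vote, and it cannot improve as the candidate moves down. Put $r(t)=1$. For $x\ne t$, let $r(x)$ be the first position at which $t$ outranks $x$, or $m+1$ if there is none. Under a scoring rule, scores are constant on runs.

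Under Bucklin, let $\beta$ be the final score of $t$. Then $t$ outranks $x$ iff $x$ has no majority in the first $\lambda$ positions, where $\lambda=\beta-1$ if $t\rhd x$ and $\lambda=\beta$ otherwise. Hence $r(x)\in\{1,\beta,\beta+1,m+1\}$. $\Box$

### UNWEIGHTED VOTES, TRACTABLE CASES

The first result extends the one for two scoring rules in [11].

**Proposition 2.** *Single-voter manipulation of $X+Y$ is polynomial if $X$ is a scoring rule or Bucklin, and $Y$ is a scoring rule, Bucklin or maximin.*

**Proof.** Fix a target $(t,i,u,j)$ and take the bounds $r$ for $X$. If $Y$ is a scoring rule or Bucklin, replace $r$ by the maximum of the bounds for the two rules.

Suppose instead that $Y$ is maximin. Let $s(x)$ be the score of $x$ in $P$, and let $W(x)$ be the set of opponents attaining this minimum. The final score of $x$ is $s(x)+1$ if the vote ranks $x$ above all of $W(x)$, and $s(x)$ otherwise. We try both values $\eta\in\{0,1\}$ for the gain of $u$. If $\eta=1$, raise $r(y)$ to at least $j+1$ for all $y\in W(u)$.

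Now give $u$ the score $s(u)+\eta$ and consider each $x\ne u$. If $x$ would outrank $u$ with score $s(x)$, discard $\eta$. If it would do so only with score $s(x)+1$, call $x$ *dependent* and require it to be below some member of $W(x)$. These constraints ensure that $u$ wins, and any vote meeting the target satisfies them for some $\eta$.

In all cases, then, we seek an order with $t$ at $i$ and $u$ at $j$ that respects lower bounds and dependencies. Reject if $r(t)>i$ or $r(u)>j$.

We compute an earliest position $e(x)$ for each candidate. Put $e(t)=i$ and $e(u)=j$, and initially $e(x)=\infty$ for the others. Scan the positions $h\notin\{i,j\}$ in increasing order. Set $e(x)=h$ for every $x$ with $e(x)=\infty$ and $r(x)\le h$ that either is not dependent or has some $y\in W(x)$ with $e(y)<h$. By induction on positions, every solution places each $x$ at $e(x)$ or later. In particular, we can reject if $t$ is dependent and no $y\in W(t)$ has $e(y)<i$.

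Otherwise, start at $t$ and repeatedly pass from a dependent candidate $x$ to some $y\in W(x)$ with $e(y)<e(x)$. This chain ends at a candidate that is not dependent. Reserve position $e(x)$ for each $x$ on the chain, and position $j$ for $u$. Different candidates receive different positions, and all their constraints hold. Fill the other positions from the top, each time taking any unused, unreserved candidate whose constraints hold there.

If this succeeds, we have a solution. Suppose that it fails at position $h$ although a solution $\sigma$ exists. Let $x$ be the first candidate of $\sigma$ that is not in our first $h-1$ positions. Its position in $\sigma$ is at most $h$, so $r(x)\le h$ and $e(x)\le h$. If $x$ were reserved, it would already have been placed, because $h$ is not reserved. All candidates above $x$ in $\sigma$ have been placed. Hence $x$ was eligible, a contradiction. $\Box$

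**Proposition 3.** *For a scoring rule $X$, single-voter manipulation of $X+\mathit{Copeland}$ can be solved in time $m^{O(\delta(m))}$ times a polynomial in the input size.*

**Proof.** If $m\le2\delta+2$, try all votes. Otherwise, consider a successful vote with Copeland winner $u$. Move those of $c$ and $u$ that lie in positions $\delta+1,\dots,m-\delta$ to the top of this interval, keeping their order.

The winner of $X$ is unchanged. The Copeland scores of $c$ and $u$ do not fall and no other score rises, so Copeland now elects $c$ or $u$. If $u=c$, no pairwise result of $c$ has worsened. If $u\ne c$, then $X$ elects $c$, and $c$ still defeats $u$. The vote thus remains successful.

We may therefore enumerate the occupants of the first $\delta+2$ and last $\delta$ positions, requiring them to include $c$ and a proposed Copeland winner $u$. This determines the winner of $X$, all pairwise results of $c$, and the Copeland scores of the placed candidates. Keep the choice if $u$ outranks the other placed candidates and its victory would elect $c$.

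Fill the remaining positions from the top, each time taking any unused candidate whom $u$ would outrank there. If some valid completion exists, its first unused candidate is always eligible. Indeed, everyone above that candidate in the completion is above it in our vote too, so its score is no greater. $\Box$

**Proposition 4.** *Single-voter manipulation of $\mathit{Bucklin}+\mathit{cup}$ is polynomial. For a scoring rule $X$, single-voter manipulation of $X+\mathit{cup}$ can be solved in time $m^{O(\rho(m))}$ times a polynomial in the input size.*

**Proof.** Fix a target $(t,i,u,j)$, with $u$ the cup winner, and take the bounds of Proposition 1. Cut the positions into intervals so that $\{i\}$ and $\{j\}$ are intervals and each bound $r(x)\le m$ begins an interval. This takes $O(\rho)$ intervals for a scoring rule and $O(1)$ for Bucklin.

An assignment of candidates to intervals is *legal* if it sends $t$ to $\{i\}$ and $u$ to $\{j\}$, respects the bounds, and fills each interval exactly. Say that $x$ *can eliminate* $y$ if either

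- $x$ defeats $y$ even when the vote ranks $y$ above $x$; or
- $x$ defeats $y$ when the vote ranks $x$ above $y$, and the interval of $x$ is not later than that of $y$.

The target can be met iff, for some legal assignment, $u$ can win the cup through such eliminations. Necessity is immediate. For sufficiency, play the matches one at a time and sort each interval in reverse order of elimination. A winner is then above its opponent whenever they share an interval, so every match has the intended result.

We decide this condition by dynamic programming over the agenda. For each subtree, store all attainable triples consisting of its winner, the interval of that winner, and the vector counting its candidates in each interval. The leaves enforce the bounds and the positions of $t$ and $u$. An internal node combines two triples by adding their vectors and advancing either candidate that can eliminate the other. At the root we look for winner $u$ with every interval exactly filled. The number of triples is $m^{O(\rho)}$ for a scoring rule and polynomial for Bucklin. $\Box$

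### CONSTRUCTING PROFILES

The reductions must control two rules with one profile. A *pattern* declares each pair of candidates to be either *free*, or *fixed* in one direction $x\to y$. A profile with an even number of votes *realises* the pattern if free pairs have margin 0 and fixed pairs have margin at least 2 in their direction. The manipulator then decides exactly the free pairs, and no pairwise tie remains. A *sink* is a candidate $z$ with $x\to z$ for all $x\ne z$.

We use McGarvey's device [9]. Take a vote beginning $x\succ y$, together with its reverse in which the last two candidates have been exchanged. These two votes give $x$ a margin of 2 over $y$ and leave all other margins at 0.

All constructions in the next five lemmas take polynomial time.

**Lemma 1 (scoring rules).** *Take a pattern with a sink $z$. For $x\ne z$, let $\theta(x)=\sum_{j<m}\theta_j(x)(w_j-w_{j+1})$, with given integers $|\theta_j(x)|\le2$. There is a realisation in which, for some $S$, each $x\ne z$ scores $S+\theta(x)$ and $z$ scores at most $S-2(w_1-w_m)$.*

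**Proof.** Take an order $\pi$ with $y$ in position $j$ and $x$ in position $j+1$. Its $m$ cyclic shifts and their reverses give equal scores and zero margins. Exchange $x$ and $y$ in one copy of $\pi$, and call the resulting block $B(x,y,j)$. This block gives $x$ a margin of 2 over $y$, transfers $w_j-w_{j+1}$ points from $y$ to $x$, and has no other effect.

Include $B(x,y,1)$ for each fixed pair $x\to y$ with $y\ne z$. Each $x\ne z$ gains a net $\nu(x)(w_1-w_2)$, where $|\nu(x)|\le m-2$. For each $x\ne z$, add $m+1+\theta_1(x)-\nu(x)$ copies of $B(x,z,1)$, and $m+1+\theta_j(x)$ copies of $B(x,z,j)$ for each $j>1$. These numbers are positive, so the pattern is realised.

Let $A$ be the average score. Then $x$ scores $A+(m+1)(w_1-w_m)+\theta(x)$, and $z$ scores at most $A$. $\Box$

**Lemma 2 (Bucklin).** *Let $p\ge4$ and $m\ge2p+3$. Take a pattern and candidates $b\rhd a$, where $b$ is in no free pair. There is a realisation such that Bucklin elects $a$ or $b$ after any vote. It elects $b$ if $a$ is not in the first $p$ positions of the vote. It elects $a$ if $a$ is in position $p$ and $b$ is last.*

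**Proof.** We use pairs of votes $(v,v')$ in which $v$ has both $a$ and $b$ in its first $p$ positions.

1. For each fixed pair $x\to y$, take two of McGarvey's pairs, giving margin 4.
2. For each $x\notin\{a,b\}$, take a vote $v$ with $x$ in position $p+2$, and its reverse.
3. Take one more $v$, and obtain $v'$ from its reverse by moving $b$ up to position $p+1$.

The last pair changes only margins involving $b$, each by at most 2. The pattern is therefore realised.

Let there be $h$ pairs, so that a majority in the final election is $h+1$ votes. Both $a$ and $b$ appear exactly $h$ times in the first $p$ positions, and $b$ appears $h+1$ times in the first $p+1$. Any other candidate appears in the first $p+1$ positions at most once per pair, and not at all in its own pair from step 2. It cannot reach a majority there with one more vote.

Hence $b$ has final score at most $p+1$, and all candidates other than $a$ and $b$ have larger scores. Each of $a$ and $b$ has score at most $p$ iff the manipulator puts it in the first $p$ positions. The claims follow. $\Box$

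**Lemma 3 (maximin).** *Take a pattern in which every candidate loses a fixed pair. Let $R$ be a set of candidates other than $c$. For $x\in R$, let $W(x)$ be a nonempty set of candidates $y$ with $y\to x$. There is a realisation such that maximin elects $c$ only if the vote ranks every $x\in R$ below some member of $W(x)$. For votes with $c$ first, this condition is also sufficient.*

**Proof.** Using McGarvey's pairs, give a fixed pair $y\to x$ margin 6 if $x\notin R$, margin 4 if $x\in R$ and $y\in W(x)$, and margin 2 otherwise. After the vote, every candidate outside $R$ has least margin at most $-5$, and $c$ attains $-5$ if it is ranked first. A candidate $x\in R$ has least margin $-5$ if it is below some member of $W(x)$, and $-3$ otherwise. Ties favour $c$. $\Box$

Copeland and cup depend only on the pairwise results. The last two lemmas therefore apply to *every* realisation, and can be used together with any of the first three. Let $f(x)$ be the number of free pairs that $x$ wins after the vote.

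**Lemma 4 (Copeland).** *Take a pattern on a core of $\ell$ candidates, a subset $Q$ of the core, and capacities $\kappa(x)\in\{0,\dots,\ell\}$ for $x\in Q$. Add $d\ge8\ell$ dummy candidates, and let each member of $Q$ form free pairs with at most $\lceil d/4\rceil$ of them. The remaining pairs can be fixed so that, for some $s$ and after any vote, each $x\in Q$ has Copeland score $s-\kappa(x)+f(x)$ and every other candidate scores less than $s$.*

**Proof.** Put $s=\lfloor d/2\rfloor+\ell+1$. Among the dummies, take a tournament in which each has at most $\lfloor d/2\rfloor$ wins. Core candidates outside $Q$ lose to all dummies. Every candidate outside $Q$ then scores less than $s$.

If $x\in Q$ wins $\omega(x)$ fixed pairs in the core, let it win fixed pairs against any $s-\kappa(x)-\omega(x)$ dummies and lose its other fixed pairs with dummies. This number is positive, and it is at most $s\le\lfloor3d/4\rfloor=d-\lceil d/4\rceil$. $\Box$

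In particular, if $c\in Q$ has capacity 0 and is in no free pair, then
$$\text{Copeland elects } c \iff f(x)\le\kappa(x)\ \text{ for all } x\in Q. \tag{1}$$

**Lemma 5 (cup).** *Let $\Theta$ be a formula of binary AND and OR gates whose leaves are distinct inputs $o$. Take candidates $x_o,y_o$ for each input. For $o\ne o'$, fix $x_o\to y_{o'}$ if the lowest common ancestor of $o$ and $o'$ is an OR gate, and $y_{o'}\to x_o$ otherwise. Play a cup along the tree of $\Theta$, with one of $x_o,y_o$ entering at each leaf $o$. The survivor is an $x$-candidate iff $\Theta$ is true on the set of inputs at which $x_o$ enters.*

**Proof.** Use induction on the tree. When two candidates of the same type meet, that type survives. When the types differ, the $x$-candidate survives at an OR gate and the $y$-candidate at an AND gate. $\Box$

### UNWEIGHTED VOTES, INTRACTABLE CASES

In each reduction, $c$ can win only one of the two rules, so the manipulator must also obtain a harmless winner under the other. Pairs that we leave unspecified are fixed arbitrarily.

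**Proposition 5.** *Single-voter manipulation of $X+\mathit{Copeland}$ is NP-complete if $X$ is Bucklin, or a scoring rule with $\delta(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$.*

**Proof.** We reduce from Clique [8]. Let $(V,E)$ be the graph and $k$ the clique size, and put $q=\binom k2$. We may assume that $2\le k\le|V|$ and $q\le|E|$. The core is
$$V\cup E\cup\{a,b,c,g,h_1,h_2,h_3,h_4,z\},$$
and its size is $\ell$.

For Bucklin, put $m=9\ell$ and $p=\ell$. For a scoring rule, choose $m$ polynomial in $\ell$ with $\delta(m)\ge9\ell$, and choose $p$ with $w_p>w_{p+1}$ and $\min(p,m-p)\ge9\ell$. In both cases there are $d=m-\ell\ge8\ell$ dummies, and $\ell\le p\le d$. Choose a set $F$ of $p-k-q-6$ dummies, and split it as evenly as possible into $F_1,\dots,F_4$.

Fix $b\to c$ and $c\to a$, and make $z$ a sink. The following table lists the members of $Q$, their capacities, and all free pairs.

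| Member of $Q$ | Forms free pairs with | Capacity |
|---|---|---|
| $c$ | nobody | $0$ |
| $a$ | $g,h_1,\dots,h_4$ | $0$ |
| $h_i$ | $a$ and all of $F_i$ | $1$ |
| $g$ | $a$ and all of $E$ | $\lvert E\rvert-q+1$ |
| $e\in E$ | $g$ and the endpoints of $e$ | $1$ |

Complete the pattern by Lemma 4, which keeps $z$ a sink. For Bucklin, realise it by Lemma 2 with $b\rhd a$. For a scoring rule, let $a\rhd b$ and apply Lemma 1 with $\theta(b)=0$, $\theta(a)=w_m-w_p$, and $\theta(x)=-2(w_1-w_m)$ for the others.

In the scoring case, $b$ finishes with at least $S+w_m$ points, and with exactly this many if it is last. Candidate $a$ has $S+w_m$ points in position $p$ and fewer in any later position. Everyone else always has fewer.

In both cases, then, $X$ elects $a$ or $b$. It elects $b$ if $a$ is below position $p$, and it elects $a$ if $a$ is in position $p$ and $b$ is last. Since $b\to c\to a$, candidate $c$ wins overall iff Copeland elects $c$ and $X$ elects $a$.

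Given a clique with vertices $V'$ and edges $E'$, vote
$$F\succ\{h_1,\dots,h_4\}\succ V'\succ E'\succ g\succ a\succ V\setminus V'\succ E\setminus E'\succ\dots\succ b.$$
All capacities are respected and $a$ is in position $|F|+k+q+6=p$. Hence $c$ wins.

Conversely, suppose that $c$ wins. By (1), all capacities are respected. Thus $g$ and every $h_i$ are above $a$. Each $h_i$ has used its capacity on $a$, so it is below all of $F_i$. Candidate $g$ is above at most $|E|-q$ edges, so at least $q$ edges are above $g$. Each of these has used its capacity on $g$, so it is below both its endpoints.

The candidates above $a$ therefore include $F$, the four $h_i$, $g$, some $q$ edges, and the endpoints of these edges. At most $p-1=|F|+5+q+k$ candidates are above $a$. The $q$ edges thus have at most $k$ endpoints, and so form a clique. $\Box$

**Proposition 6.** *Single-voter manipulation of $\mathit{maximin}+\mathit{Copeland}$ is NP-complete.*

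**Proof.** We reduce from Vertex Cover [8], with graph $(V,E)$ and bound $1\le k\le|V|$. The core is $V\cup E\cup\{a,b,c\}$. The free pairs are $\{a,u\}$ for $u\in V$ and $\{b,e\}$ for $e\in E$. Fix $b\to c$, $c\to a$ and $b\to a$. Also fix $u\to b$ for all $u\in V$, and $u\to e$ whenever $u$ is an endpoint of $e$. Let $a\rhd b$.

Apply Lemma 4 with $8\ell$ dummies, $Q=\{a,b\}$, $\kappa(a)=|V|-k$ and $\kappa(b)=0$. Suppose that the vote has $\alpha$ vertices above $a$ and $\beta$ edges below $b$. Then $a$ has Copeland score $s+k-\alpha$ and $b$ has score $s+\beta$. Copeland therefore elects $a$ if $\alpha+\beta\le k$, and $b$ otherwise. Hence $c$ wins overall iff it wins under maximin and $\alpha+\beta\le k$.

Both $a$ and $b$ lose a fixed pair in the core, and everyone else loses to a dummy. We can thus realise the pattern by Lemma 3. Take $R=E\cup\{a\}$ and $W(a)=\{b\}$, and let $W(e)$ be the endpoints of $e$.

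Given a cover $V'$ of size at most $k$, the vote $c\succ V'\succ E\succ b\succ a\succ\cdots$ succeeds.

Conversely, a successful vote has $b$ above $a$ and each edge below one of its endpoints. The $\alpha$ vertices above $a$ therefore cover all edges above $b$. Adding one endpoint of each remaining edge gives a cover of size at most $\alpha+\beta\le k$. $\Box$

For cups we use a restricted form of SAT due to Tovey [14]. Each clause has two or three literals, and each variable occurs in three different clauses, twice positively and once negatively. To obtain this form from 3-SAT with three distinct variables per clause, first remove clauses with pure literals until none remain. Then give each occurrence its own variable, join the copies of each old variable by a cycle of implications, and flip signs as needed.

Let $O$ be the set of occurrences. For a given variable, write $o_1,o_2$ for its positive occurrences and $o_3$ for its negative one. Call $T\subseteq O$ *consistent* if it never contains $o_3$ together with $o_1$ or $o_2$. Define
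$$\Phi=\bigwedge_{\text{clauses }\gamma}\ \bigvee_{o\in\gamma}o,\qquad\qquad \Psi=\bigwedge_{\text{variables}}\big((o_1\wedge o_2)\vee o_3\big),$$
both written with binary gates. Then $\Phi$ is true on $T$ iff $T$ meets every clause, and $\Psi$ is true on $O\setminus T$ iff $T$ is consistent. The instance is satisfiable iff some $T$ has both properties.

**Proposition 7.** *Single-voter manipulation of $X+\mathit{cup}$ is NP-complete if $X$ is maximin, Copeland, or a scoring rule with $\rho(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$.*

**Proof.** We apply Lemma 5 with $\Theta\in\{\Phi,\Psi\}$. Each pair $\{x_o,y_o\}$ is free, and the winner of its match enters at leaf $o$. Fix $y_o\to c\to x_o$ for all $o$. When discussing one variable, we abbreviate $x_{o_j},y_{o_j}$ to $x_j,y_j$.

Any further candidates are *auxiliary*. They first play among themselves, and their survivor meets $c$. We shall ensure that $c$ wins this match. Then, for one chosen $o$, candidate $c$ meets $y_o$ and is eliminated, before $y_o$ meets $x_o$.

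Let $U$ be the set of $o$ for which the vote ranks $x_o$ above $y_o$. The cup never elects $c$, and $c$ defeats the cup winner iff that winner is an $x$-candidate. Therefore
$$c\text{ wins overall}\iff X\text{ elects }c\text{ and }\Theta\text{ is true on }U. \tag{2}$$

**Case 1: maximin.** Take $\Theta=\Phi$ and no auxiliary candidates. For each variable, fix $y_1\to y_2$ and put $y_2,x_3,x_1,x_2$ in $R$, with
$$W(y_2)=\{y_1\},\qquad W(x_3)=\{y_2\},\qquad W(x_1)=W(x_2)=\{y_3\}.$$
The three occurrences lie in different clauses, so Lemma 5 has already fixed $y_2\to x_3$, $y_3\to x_1$ and $y_3\to x_2$. Every $y_o$ loses to an $x$-candidate of its clause, every $x_o$ loses to $c$, and $c$ loses to every $y_o$. We can thus realise the pattern by Lemma 3.

Suppose that $c$ wins and $o_3\in U$. The vote then has $y_1\succ y_2\succ x_3\succ y_3\succ\{x_1,x_2\}$, so $o_1,o_2\notin U$. Hence $U$ is consistent, and by (2) it meets every clause.

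Conversely, given a satisfying assignment, rank $c$ first and then list the variables one by one. Use $y_3\succ x_1\succ x_2\succ y_1\succ y_2\succ x_3$ for a true variable, and $y_1\succ y_2\succ x_3\succ y_3\succ x_1\succ x_2$ for a false one. Maximin elects $c$ and $U$ is the set of true occurrences, so $c$ wins.

**Case 2: Copeland.** Take $\Theta=\Psi$. For each clause $\gamma$, add an auxiliary candidate $\gamma$ with $c\to\gamma$, and make $\{\gamma,x_o\}$ free for $o\in\gamma$. Let $Q$ consist of $c$, the $x_o$ and the clause candidates, with $\kappa(c)=0$, $\kappa(x_o)=1$ and $\kappa(\gamma)=|\gamma|-1$. Apply Lemma 4 with $8\ell$ auxiliary dummies.

All pairs of auxiliary candidates are fixed, so their survivor is known in advance. If it is a dummy, include it among the dummies that lose to $c$, as the proof of Lemma 4 permits. Realise the pattern with McGarvey's pairs.

Suppose that $c$ wins. By (2), $T=O\setminus U$ is consistent. By (1), each $\gamma$ is below some $x_o$ with $o\in\gamma$. This $x_o$ has used its capacity, so it is below $y_o$ and $o\in T$. Thus $T$ meets every clause.

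Conversely, let $T$ be consistent and meet every clause. Rank first the pairs $y_o\succ x_o$ for $o\in T$, then the clause candidates, then the pairs $x_o\succ y_o$ for $o\notin T$, and then everyone else. All capacities are respected and $U=O\setminus T$, so $c$ wins.

**Case 3: scoring rules.** This gadget is modelled on the problem of choosing one interval for each job in a schedule [13]. Take $\Theta=\Phi$, and let there be $N$ variables. Choose $m$ polynomial in $N$ with $\rho(m)\ge6N+2$, and let $I_1,I_2,\dots$ be the runs in order. The auxiliary candidates are a sink $z$ and $m-6N-2$ *fillers*, all of which lose to $c$.

Give each candidate a *release* as follows.

- Both $c$ and $z$ have release 1.
- For the $i$th variable, put $\beta=6i-4$. Its candidates $y_1,y_3,x_1,y_2,x_2,x_3$ have releases $\beta+1,\beta+1,\beta+2,\beta+3,\beta+4,\beta+5$ respectively.
- The number of fillers with release $j$ is $|I_j|-1$ for $j\le6N+2$, and $|I_j|$ for larger $j$.

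Apply Lemma 1. For $x\ne z$ with release $j$, let $\theta(x)$ be $w_1$ minus the weight of $I_j$. Then $x$ finishes with at most $S+w_1$ points iff the vote puts it in $I_j$ or later. Candidate $c$ has at most $S+w_1$ points, with equality if it is first, and $z$ always has fewer than $S+w_1$. So $X$ elects $c$ only if all releases are respected, and this suffices when $c$ is first.

Given a satisfying assignment, put $c$ first, put $z$ in $I_2$, and put each filler in the run of its release. Place the six candidates of each variable in $I_{\beta+1},\dots,I_{\beta+6}$, one per run. Use the order $y_3,x_1,y_1,x_2,y_2,x_3$ for a true variable and $y_1,x_1,y_2,x_2,x_3,y_3$ for a false one. All releases are respected and $U$ is the set of true occurrences, so $c$ wins.

Conversely, suppose that $c$ wins and that $o_3\in U$ for some variable. Then $y_3$ is below $x_3$, so it lies in $I_{\beta+5}$ or later. For $j\in\{1,3\}$, let $M$ be the number of positions in $I_1\cup\dots\cup I_{\beta+j}$. The candidates with release at most $\beta+j$ are

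- $M-\beta-j$ fillers;
- $c$, $z$ and the candidates of earlier variables, $\beta$ in all;
- $j+1$ candidates of this variable, including $y_3$.

There are $M+1$ of them, so all except $y_3$ must occupy these $M$ positions. Taking $j=1$ shows that $y_1$ is above $x_1$. Taking $j=3$ shows that $y_2$ is above $x_2$. Hence $U$ is consistent, and by (2) it meets every clause. $\Box$

Propositions 2–7 together give our main result. The remaining diagonal entries are the known results for the base rules, since $X+X=X$.

**Theorem 1.** *Single-voter manipulation of $X+Y$, as in Definition 1, has the following complexity.*

| $X+Y$ | scoring rule | Bucklin | maximin | Copeland | cup |
|---|---|---|---|---|---|
| **scoring rule** | P | P | P | (a) | (b) |
| **Bucklin** | – | P | P | NPC | P |
| **maximin** | – | – | P | NPC | NPC |
| **Copeland** | – | – | – | P | NPC |
| **cup** | – | – | – | – | P (same agenda) |

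*Entry (a) is in P if $\delta$ is bounded. It is NP-complete if $\delta(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$. The same holds for entry (b) with $\rho$ in place of $\delta$. In particular, both entries are NP-complete for Borda, and both are in P for plurality, veto and $k$-approval with $k$ fixed.*

The growth conditions are close to necessary. If the relevant parameter is $m^{o(1)}$, then Propositions 3 and 4 give subexponential algorithms, and NP-hardness would contradict the Exponential Time Hypothesis. The two conditions also differ from each other: $\lfloor m/2\rfloor$-approval is hard when combined with Copeland but easy when combined with cup.

## 5 APPROXIMATION

We now allow an unweighted coalition and ask for the least number of manipulators that can elect $c$. Narodytska, Walsh and Xia [11] showed that a particular greedy method can perform badly on combined rules. We give a combination for which every polynomial-time method does so, unless P = NP.

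Let $\mathit{cup}_1$ and $\mathit{cup}_2$ be cups with separately given agendas. For either cup alone, the dynamic program of [4] finds the optimum exactly. For their combination, $n$ manipulators who rank $c$ first always suffice, since $c$ then defeats everyone. This trivial bound is almost the best that can be guaranteed.

**Proposition 8.** *Fix $0<\varepsilon<1$, and let $n$ be the number of non-manipulators. For $\mathit{cup}_1+\mathit{cup}_2$, it is NP-hard to distinguish instances in which one manipulator can elect $c$ from instances in which no coalition of size at most $n^{1-\varepsilon}$ can. Hence single-voter manipulation is NP-complete, and the least coalition size is NP-hard to approximate within a factor $n^{1-\varepsilon}$.*

**Proof.** We use the same form of SAT. The candidates are $b$, $c$, and six candidates $p_o,q_o,x_o,y_o,x'_o,y'_o$ for each $o\in O$. Only the pairs $\{p_o,q_o\}$ are free. Let $T$ be the set of $o$ for which $p_o$ defeats $q_o$ in the final election.

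In the first cup, $p_o$ meets $q_o$, the winner meets $x_o$, and the winner of that match meets $y_o$. Fix
$$x_o\to p_o,\qquad x_o\to y_o,\qquad q_o\to x_o,\qquad y_o\to q_o.$$
The survivor is $x_o$ if $o\in T$, and $y_o$ otherwise. It enters at leaf $o$ of $\Phi$, with pairs fixed as in Lemma 5.

The second cup treats $x'_o,y'_o$ in the same way, with the roles of $p_o$ and $q_o$ exchanged and with $\Psi$ in place of $\Phi$. Thus $x'_o$ enters at leaf $o$ iff $o\notin T$.

It remains to give every candidate a place in both agendas. Fix $b\to c$, and let $b$ beat all the $x$-, $y$-, $x'$- and $y'$-candidates. Choose one occurrence $o^*$ and fix $p_{o^*}\to b$. In the first cup, the $x'$- and $y'$-candidates play among themselves. In the second, $c$ and the $x$- and $y$-candidates do so. In either cup the survivor loses to $b$, who then loses to $p_{o^*}$ before the match with $q_{o^*}$. The first cup ends with a final between $c$ and the survivor of $\Phi$.

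Finally, fix $y_o\to c\to x_o$ and $y'_o\to c\to x'_o$ for all $o$. Suppose that all fixed pairs keep their results. Then $c$ wins the first cup iff $\Phi$ is true on $T$. It never wins the second, and it defeats the winner of the second iff $\Psi$ is true on $O\setminus T$. So $c$ wins overall iff $T$ is consistent and meets every clause.

Put $L=m^{\lceil2/\varepsilon\rceil}$, and give every fixed pair margin $2L$ using McGarvey's pairs. The profile has polynomial size. Moreover $n\le Lm^2\le L^{1+\varepsilon}$, so $n^{1-\varepsilon}\le L$.

A coalition of size at most $L$ cannot change a fixed pair, so it fails if the instance is unsatisfiable. The free pairs are disjoint, so one vote can produce any set $T$. One manipulator therefore succeeds if the instance is satisfiable. $\Box$

## 6 CONCLUSION

With an unbounded number of candidates, a run-off between the winners of two common, easily manipulated rules can be NP-hard to manipulate for one unweighted voter. Among the rules studied here, every hard combination involves Copeland or cup. When the other rule is a scoring rule, the complexity depends on its depth in the first case and on its number of distinct weights in the second. For two cups with different agendas, even a rough estimate of the required coalition size is NP-hard to obtain.

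These are worst-case results, and they do not show that manipulation is hard in typical elections. We have not determined the exact complexity when $\delta$ or $\rho$ is unbounded but fails our growth condition. Nor have we classified the tractable entries of Theorem 1 for larger unweighted coalitions.
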